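# Limits of Inference for the Partial Target after HSIC-Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial target measures the influence of a feature after adjusting for the other features selected by HSIC-Lasso. We determine how precisely its population value can be inferred as the model grows. Let $n$ be the sample size, $p$ the number of features, $\lambda$ the penalty, $B$ the block size of the estimator and $s=\min\{p,\lambda^{-2}\}$. We assume that the population HSIC matrix has eigenvalues in $[1/8,1]$, and that $s$ lies between a large constant and a small multiple of $n/\log^4(np)$.

For delta kernels, and Gaussian kernels in dimension at least two, every uniformly valid confidence interval computed from within-block kernel matrices has worst-case length at least of order
$$\frac{s^{1/4}}{\sqrt n}+\sqrt{\frac{s}{nB}}.$$
The first term is a lower bound for all procedures, and also holds for scalar Gaussian kernels. Sample splitting attains the bound with conditional coverage. Without splitting, refitting attains it up to a factor $\log^2(np)$, with unconditional coverage, if $B$ is bounded or equals $n$. For $p\ge\lambda^{-2}$ the best length is thus of order $(n\lambda)^{-1/2}$, and it takes blocks of size at least of order $1/\lambda$ to reach it.

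## 1. Introduction

A model chosen from the data is usually reported with confidence statements about its coefficients. These can be made valid by holding out data (Cox, 1975), by covering all models at once (Berk et al., 2013), or by conditioning on the selection (Lee et al., 2016). Yamada et al. (2018) and Lim et al. (2020) carried the conditional approach over to features ranked by the Hilbert–Schmidt independence criterion (HSIC).

Freidling et al. (2021) treated HSIC-Lasso (Yamada et al., 2014), which also uses the matrix $M$ of HSIC values between features. They introduced the *partial target*, an analogue of a partial regression coefficient, and derived an asymptotic pivot. Their theory keeps the number of features fixed, and the pivot accounts only for the noise in the HSIC estimates between features and response. They leave the choice of the block size open.

The closest results do not show how far such inference extends. A single HSIC value has minimax rate $n^{-1/2}$ (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). Poignard and Yamada (2020) study consistency and support recovery in penalised HSIC regression. For linear regression, Kuchibhotla et al. (2018) control all models of size $s$ at rate $\sqrt{s/n}$, up to logarithms. Fengler and Jung (2019) prove restricted isometry for a matrix closely related to the linear-kernel estimate of $M$, but require independent features. Kivaranovic and Leeb (2021) show that polyhedral intervals can have infinite expected length, which is an effect of conditioning.

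We ask how short *any* valid interval for the population partial target can be after HSIC-Lasso. First, we find the minimax rate in a pre-specified model whose HSIC matrix has smallest eigenvalue bounded below. It depends on the block size and on the total redundancy of the features. Then, for $M$ of bounded norm, we bound the estimation error uniformly over sparse models, without independence between features. Finally, for well-conditioned $M$ and $s$ up to about $n/\log^4(np)$, we combine these results to obtain the post-selection rate above.

The lower bounds use delta or Gaussian kernels and need only unconditional coverage. They rule out uniformly valid intervals of length $O(n^{-1/2})$ as soon as $s\to\infty$ within this range.

## 2. Background

This section fixes the estimators, the target and the classes of distributions. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

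### 2.1 Hilbert–Schmidt Independence Criterion

We observe $n$ independent copies of $(X_0,X_1,\dots,X_p)$, where $X_0=Y$ is the response. Each variable has a fixed measurable kernel with values in $[0,1]$ and a separable feature space. HSIC is the squared Hilbert–Schmidt norm of the cross-covariance operator (Gretton et al., 2005). We collect its values in
$$G=\big(\mathrm{HSIC}(X_j,X_l)\big)_{j,l=0}^p=\begin{pmatrix}G_{00}&H^T\\ H&M\end{pmatrix}.$$

Let $B\ge4$ divide $n$, and cut the sample into consecutive blocks of size $B$. The *block estimator* $\hat G$ (Zhang et al., 2018) averages the unbiased estimates of Song et al. (2012) over the blocks. Its parts are denoted $\hat H$ and $\hat M$. The choice $B=n$ gives the complete unbiased estimator.

**Definition 1.** A *$B$-block procedure* is a possibly randomised function of the within-block kernel matrices of $X_0,\dots,X_p$.

Our upper bounds hold for all kernels as above. The lower bounds use the following condition.

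**(K)** All variables have the delta kernel $1\{x=x'\}$ on a set with at least four points, or all have the same Gaussian kernel on $\mathbb R^d$ with $d\ge2$.

### 2.2 HSIC-Lasso and the Partial Target

**Definition 2.** For $\lambda>0$, *HSIC-Lasso* selects $\hat S=\{j:\hat\gamma_j>0\}$, where
$$\hat\gamma\in\operatorname*{argmin}_{\gamma\in[0,\infty)^p}\;-\gamma^T\hat H+\tfrac12\gamma^T\hat M\gamma+\lambda\,\mathbf 1^T\gamma \tag{1}$$
is a measurable function of $\hat G$. The *population partial targets* of a model $S$ are the entries $\beta_{j,S}$ of $\beta_S=M_{SS}^{-1}H_S$.

We consider the classes
$$\mathcal P(p,R)=\{P:\ M\succeq I/8,\ \mathbf 1^TM\mathbf 1\le R\},\qquad \mathcal P(p)=\{P:\ I/8\preceq M\preceq I\}.$$
We call $\mathbf 1^TM\mathbf 1$ the *total redundancy*. Note that $\mathcal P(p)\subseteq\mathcal P(p,p)$.

*Remark.* The pivot of Freidling et al. (2021, Theorem 9) is centred at the random quantity $e_j^T\hat M_{SS}^{-1}H_S$, in a regime where $p$ is fixed and $\hat M\to M$. Our bounds concern $\beta_{j,S}$. They do not apply to the random centre and do not contradict that theorem.

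## 3. Limits of Inference for the Partial Target

This section states the results and their practical consequences. Throughout, $L=\log(np)$ and
$$r(s,R)=\frac{R^{1/4}}{\sqrt n}+\sqrt{\frac{s}{nB}},\qquad r(s)=r(s,s).$$

### 3.1 A Pre-specified Model

**Theorem 3.** *Let $p\le R\le p^2$ and $S=\{1,\dots,p\}$.*

*(i) There is a $B$-block estimator $\tilde\beta$ with*
$$\sup_{P\in\mathcal P(p,R)}\big(\mathrm E\|\tilde\beta-\beta_S\|^2\big)^{1/2}\le C\min\{1,r(p,R)\}.$$

*(ii) If $p\ge50$ and (K) holds, every $B$-block estimator $\tilde\beta_1$ satisfies*
$$\sup_{P\in\mathcal P(p,R)}\mathrm E|\tilde\beta_1-\beta_{1,S}|\ge c\min\{1,r(p,R)\}.$$

In the worst case, one partial target is therefore as hard to estimate as the whole vector.

For the lower bound, we construct a subpopulation of frequency about $R^{-1/2}$ such that doubling its frequency moves $\beta_{1,S}$ by a constant. The sample contains about $n/\sqrt R$ of its members, which explains the first term. When $R$ is of order $p$, we arrange that a block reveals nothing about this frequency unless it contains two members. There are about $nB/p$ such pairs, which explains the second term.

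The upper bound rests on an entrywise inequality for the conditional mean of the HSIC kernel, stated in (4) below. All proofs are in the appendix.

### 3.2 Uniformity over Models

Reusing the data after selection requires control of all small models. For a symmetric matrix $Q$, put $\|Q\|_{(s)}=\max_{|T|\le s}\|Q_{TT}\|$. Define
$$\delta(s)^2=\frac{L^4}{n}\Big(\sqrt s+s\min\big\{1,\sqrt{L/B}\big\}\Big).$$

**Theorem 4.** *If $M\preceq I$, then for every $s\ge1$*
$$\mathrm E\|\hat G-G\|_{(s)}\le C\big(\delta(s)+\delta(s)^2\big).$$

For $B=n$ and $sL\le n$, we have $\delta(s)\le\sqrt2L^2s^{1/4}/\sqrt n$. Thus the polynomial cost of searching through about $p^s$ models is only $s^{1/4}$.

The proof extends the argument of Rudelson and Vershynin (2008) from rank-one matrices to positive semidefinite ones. A Frobenius norm takes the place of the sparsity.

### 3.3 Confidence Intervals after Selection

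We treat two designs. Under *reuse*, (1) is computed from the given sample. Under *splitting*, it is computed from a second, independent sample of size $n$, with the same block size. In either design the intervals may use all available observations.

An interval $I_1$ for the first feature is *valid* if
$$\sup_{P\in\mathcal P(p)}P\big(1\in\hat S,\ \beta_{1,\hat S}\notin I_1\big)\le\alpha. \tag{2}$$
Coverage conditional on $\{1\in\hat S\}$, or on each $\{\hat S=S\}$, implies (2) when it holds throughout the class.

**Theorem 5.** *For $0<\alpha\le1/10$ there are constants $s_0,c_0,c,C>0$, depending only on $\alpha$, with the following property. Let $s=\min\{p,\lambda^{-2}\}$ satisfy*
$$s_0\le s\le c_0\,n/L^4. \tag{3}$$

*(i) Assume (K). In either design, for every valid $B$-block interval $I_1$ there is $P\in\mathcal P(p)$ with*
$$P\big(1\in\hat S,\ \mathrm{length}(I_1)\ge c\,r(s)\big)\ge1/2.$$

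*(ii) Under splitting, there are $B$-block intervals $I_j$ such that, for every $P\in\mathcal P(p)$ and every $S$ selected with positive probability,*
$$P\big(\beta_{j,S}\in I_j\text{ for all }j\in S\ \big|\ \hat S=S\big)\ge1-\alpha.$$
*With probability at least $1-\alpha$, all of them have length at most $C\,r(s)$.*

*(iii) Under reuse, for every $P\in\mathcal P(p)$, with probability at least $1-\alpha$ the matrix $\hat M_{\hat S\hat S}$ is invertible and*
$$\big\|\hat M_{\hat S\hat S}^{-1}\hat H_{\hat S}-\beta_{\hat S}\big\|\le C\,\delta(s).$$

Parts (i) and (ii) match up to constants. Part (iii) gives simultaneous intervals of length $2C\delta(s)$. Under (3), this is $O(L^2r(s))$ if $B=n$ or if $B$ is bounded.

To prove (i), we show that HSIC-Lasso selects most of the features that make the problem hard. The two hard distributions have the same $H$, and their matrices $M$ have condition number below $3/2$. The difficulty comes entirely from estimating a well-conditioned $M$.

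*Remark.* With the second term of $r$ removed, Theorems 3(ii) and 5(i) hold for arbitrary functions of the data. In this form they also hold for the Gaussian kernel on $\mathbb R$. The proofs cover these versions.

### 3.4 Practical Consequences

The following statements are worst-case statements, under the assumptions of the theorems.

#### 3.4.1 Penalty

If $p\ge\lambda^{-2}$, then
$$r(s)=\frac1{\sqrt{n\lambda}}+\frac1{\lambda\sqrt{nB}}.$$
The smallest penalty that (3) then allows has order $L^2/\sqrt n$. At this penalty, no procedure improves on length of order $n^{-1/4}/L$. With a fixed block size, the best length has order $L^{-2}$.

#### 3.4.2 Block Size

A block procedure reaches the unrestricted rate exactly when $B$ is at least of order $\sqrt s=\min\{\sqrt p,1/\lambda\}$. Larger blocks do not improve the minimax rate under splitting.

#### 3.4.3 Testing

In Theorem 3(ii), one of the two hard distributions can be chosen with $\beta_{1,S}=0$; see Appendix B.3. Hence the same rate limits the alternatives that a test of this null hypothesis can detect in a pre-specified model.

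## 4. Discussion and Outlook

Each entry of $M$ can be estimated at rate $n^{-1/2}$. A rare subpopulation, however, moves many entries in the same direction, and the partial target accumulates these changes. This limits inference after HSIC-Lasso however the selection is accounted for. It does not exclude shorter intervals for small selected models or under further distributional assumptions.

Under reuse, our upper bound has unconditional coverage and loses logarithmic factors. For intermediate block sizes it can also exceed the lower bound by a polynomial factor. We have not closed these gaps. We also do not treat incomplete U-statistics or data-dependent kernels, and the block-size lower bound is not proved for scalar Gaussian kernels.

## A. Technical Appendix on HSIC

Let $\phi_j$ be the feature map of the $j$-th kernel. For pairs of observations $w=(x,\bar x)$ and $w'$, set
$$\psi_j(w)=\frac{\phi_j(x_j)-\phi_j(\bar x_j)}{\sqrt2},\qquad g_j(w,w')=\langle\psi_j(w),\psi_j(w')\rangle .$$
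Since the kernels take values in $[0,1]$, we have $\|\psi_j\|\le1$ and $|g_j|\le1$.

Let $W,W'$ be independent pairs of independent observations. The cross-covariance operator is $C_{jl}=\mathrm E\,\psi_j(W)\otimes\psi_l(W)$, so $G=\mathrm E\,gg^T(W,W')$. In particular, $G$ is positive semidefinite with entries in $[0,1]$.

The matrix $A(w)=\mathrm E\,gg^T(w,W')$ is positive semidefinite, and $\mathrm EA(W)=G$. Its entries obey
$$|A(w)_{jl}|=\big|\langle\psi_j(w)\otimes\psi_l(w),C_{jl}\rangle_{\rm HS}\big|\le\sqrt{G_{jl}},\qquad\text{so}\qquad\|A(w)_{TT}\|_F^2\le\mathbf 1^TG_{TT}\mathbf 1. \tag{4}$$

Given $N$ disjoint groups of $4b$ observations, arrange group $\tau$ into pairs $W_{\tau i},W'_{\tau i}$, $i\le b$. Put
$$\tilde G=\frac1{Nb^2}\sum_{\tau=1}^N\sum_{i,i'=1}^b gg^T(W_{\tau i},W'_{\tau i'})\succeq0. \tag{5}$$
This is a $B$-block statistic if each group lies within a block.

Averaging $g_jg_l$ over the 24 orderings of its four observations gives the U-statistic kernel of Song et al. (2012). Hence $\hat G$ is the average of (5), with $N=n/B$ and $b=\lfloor B/4\rfloor$, over all within-block permutations. This is the averaging device of Hoeffding (1963). It also shows that $\hat G_{00}\le1$ and $\hat G\succeq0$, as is known from Székely and Rizzo (2014).

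Finally, pad $\beta_S$ with zeros and let $a=(1,-\beta_S)$. Then $(Ga)_S=0$ and $a^TGa=G_{00}-\beta_S^TM_{SS}\beta_S$. If $M\succeq I/8$, it follows that
$$0\le a^TGa\le1,\qquad\|\beta_S\|^2\le8,\qquad\|a\|\le3. \tag{6}$$

## B. Proofs

### B.1 Intermediary Results

**Lemma 6.** *If $\mathbf 1^TM\mathbf 1\le R$, then for every $a\in\mathbb R^{p+1}$*
$$\mathrm E\|(\tilde G-G)a\|^2\le\Big(\frac{2(1+\sqrt R)}{Nb}+\frac{p+1}{Nb^2}\Big)a^TGa .$$

*Proof.* Expand the variance of (5) applied to $a$. Two summands with no common pair are independent.

Two summands with exactly one common pair contribute at most $\mathrm E\|A(W)a\|^2$. By (4), $\|A(W)\|\le(\mathbf 1^TG\mathbf 1)^{1/2}\le1+\sqrt R$, so this is at most $(1+\sqrt R)a^TGa$. There are at most $2Nb^3$ such terms.

Each of the $Nb^2$ diagonal terms contributes at most $\mathrm E\|g\|^2(g^Ta)^2\le(p+1)a^TGa$. Dividing by $N^2b^4$ gives the claim. ∎

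The next lemma follows the scheme of Rudelson and Vershynin (2008), with Maurey's sampling argument applied to a bilinear form. A related square-root saving for quadratic forms appears in the communication protocol of Raz (1999).

**Lemma 7.** *Let $A_1,\dots,A_N$ be independent positive semidefinite $d\times d$ matrices. Suppose that $\|(A_i)_{TT}\|_F\le\theta$ almost surely for all $i$ and all $|T|\le s$. Put $\bar A=N^{-1}\sum_i\mathrm EA_i$ and $\Delta=\theta\log^3(eN)\log(edN)/N$. Then*
$$\mathrm E\Big\|\frac1N\sum_iA_i-\bar A\Big\|_{(s)}\le C\Big(\sqrt{\|\bar A\|_{(s)}\Delta}+\Delta\Big).$$

*Proof.* Let $\mathcal A$ be the set of vectors in the unit ball with at most $s$ non-zero entries. Fix the matrices and put $f_a(i)=a^TA_ia\in[0,\theta]$.

*Step 1: covering.* Let $0<\rho\le\sqrt\theta$ and $\ell=\lceil400\theta/\rho^2\rceil$. We claim that $\{\sqrt{f_a}:a\in\mathcal A\}\subset\mathbb R^N$ has a sup-norm cover of radius $\rho$ and log-cardinality at most
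$$C\ell\log(eN)\log(ed\ell). \tag{7}$$

Fix $a\in\mathcal A$ with support $T$, and put $x_j=\sqrt\ell\,|a_j|$. Draw independent integers $z_j$, with the signs of the $a_j$, as follows.

- If $x_j=0$ or $x_j\ge1$, let $|z_j|$ be an unbiased random rounding of $x_j$ to $\lfloor x_j\rfloor$ or $\lceil x_j\rceil$.
- If $0<x_j<1$, let $|z_j|=\lceil1/x_j\rceil$ with probability $x_j/\lceil1/x_j\rceil$, and $z_j=0$ otherwise.

Then $\mathrm Ez=\sqrt\ell\,a$, $\operatorname{Var}z_j\le2$ and $P(z_j\ne0)\le x_j^2$.

Let $\mathcal Z$ consist of the integer vectors with at most $100\ell$ non-zero entries and squared norm at most $100(\ell+2d)$. Markov's inequality gives $P(z\notin\mathcal Z)\le0.02$. Counting gives $\log|\mathcal Z|\le C\ell\log(ed\ell)$.

For an independent copy $z'$, the variable $\tilde f(i)=z^TA_iz'/\ell$ has mean $f_a(i)$. With $\eta=\sqrt{\theta/\ell}$,
$$\operatorname{Var}\tilde f(i)\le\frac{4\|(A_i)_{TT}a_T\|^2}{\ell}+\frac{4\|(A_i)_{TT}\|_F^2}{\ell^2}\le4\eta^2f_a(i)+4\eta^4.$$
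By Chebyshev's inequality, $|\tilde f(i)-f_a(i)|\le10\eta(\sqrt{f_a(i)}+\eta)$ with probability at least $0.96$. Considering $\sqrt{f_a(i)}\ge\eta$ and $\sqrt{f_a(i)}<\eta$ separately, this implies
$$\Big|\sqrt{\tilde f(i)_+}-\sqrt{f_a(i)}\Big|\le20\eta\le\rho.$$

Replace $z$ or $z'$ by zero when it lies outside $\mathcal Z$. For each $i$, the last display still holds with probability at least $0.92$. Take the coordinatewise median of $K$ independent repetitions, where $K$ is the least odd integer above $3\log(eN)$. By Hoeffding's inequality, it fails at a given $i$ with probability less than $1/N$. Some realisation therefore works for all $i$. There are at most $|\mathcal Z|^{2K}$ possible medians, which proves (7).

*Step 2: chaining.* Put $\hat v=\|N^{-1}\sum_iA_i\|_{(s)}$ and $\|f\|_N^2=N^{-1}\sum_if(i)^2$. Then $\|f_a\|_N\le\sqrt{\theta\hat v}$ and
$$\|f_a-f_{a'}\|_N\le2\sqrt{\hat v}\,\big\|\sqrt{f_a}-\sqrt{f_{a'}}\big\|_\infty .$$

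We use Dudley's truncated entropy bound (Wainwright, 2019, Theorem 5.22). For a class containing zero, with $\|\cdot\|_N$-covering numbers $\mathcal N(x)$, independent uniform signs $\xi_i$ and any $x_0>0$, it gives
$$\mathrm E_\xi\sup_f\Big|\frac1N\sum_i\xi_if(i)\Big|\le C\Big(x_0+N^{-1/2}\int_{x_0}^\infty\sqrt{\log\mathcal N(x)}\,dx\Big).$$
Moving the centres in Step 1 into the class shows that (7) bounds $\log\mathcal N(4\sqrt{\hat v}\rho)$. With $x_0=4\sqrt{\hat v\theta/N}$, the right-hand side is at most $C\sqrt{\hat v\Delta}$.

Let $D$ be the expectation in the lemma. Symmetrisation and Jensen's inequality give $D\le C\sqrt{\Delta(\|\bar A\|_{(s)}+D)}$. Solving for $D$ finishes the proof. ∎

Let $\gamma^*$ be the solution of (1) with $(H,M)$ in place of $(\hat H,\hat M)$. The next lemma collects standard least-squares and Lasso arguments; compare Kuchibhotla et al. (2018) for part (b).

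**Lemma 8.** *Let $P\in\mathcal P(p)$, $s=\min\{p,\lambda^{-2}\}\ge1$ and $\|\hat G-G\|_{(4s)}\le\varepsilon\le1/16$. Then:*

*(a) $|\hat S|\le2s$.*

*(b) $\hat M_{\hat S\hat S}$ is invertible and $\|\hat M_{\hat S\hat S}^{-1}\hat H_{\hat S}-\beta_{\hat S}\|\le48\varepsilon$.*

*(c) If $\gamma^*$ has at most $s$ non-zero entries, then $\|\hat\gamma-\gamma^*\|\le16\varepsilon\|(1,-\gamma^*)\|$.*

*Proof.* (a) We may assume $s=\lambda^{-2}$. Put $\hat a=(1,-\hat\gamma)$. Comparing the objective at $\hat\gamma$ and at $0$ gives $\hat a^T\hat G\hat a\le\hat G_{00}\le1$. The Karush–Kuhn–Tucker (KKT) conditions give $(\hat G\hat a)_j=\lambda$ for $j\in\hat S$.

If some $T\subseteq\hat S$ had size $\lfloor2s\rfloor+1$, Cauchy–Schwarz would give
$$\lambda|T|=\mathbf 1_T^T\hat G\hat a\le(\mathbf 1_T^T\hat G\mathbf 1_T)^{1/2}\le\sqrt{2|T|}.$$
This forces $|T|\le2s$, a contradiction.

(b) For $S=\hat S$ we have $\hat M_{SS}\succeq I/16$. The error equals $\hat M_{SS}^{-1}((\hat G-G)a)_S$ with $a$ as in (6).

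(c) Put $v=\hat\gamma-\gamma^*$. The two optimality conditions read
$$v^T(\hat M\hat\gamma-\hat H+\lambda\mathbf 1)\le0\le v^T(M\gamma^*-H+\lambda\mathbf 1).$$
Subtracting gives $v^T\hat Mv\le(0,v)^T(\hat G-G)(1,-\gamma^*)$. The two vectors on the right have joint support of size at most $4s$. Hence $\|v\|^2/16\le\varepsilon\|v\|\,\|(1,-\gamma^*)\|$. ∎

### B.2 The Hard Distributions

We first work with the delta kernel. Let $m\ge24$ and $2m+1\le p$. Choose disjoint sets $J_+,J_-\subset\{2,\dots,p\}$ of size $m$. Put $J=J_+\cup J_-$ and $\sigma_j=\pm1$ on $J_\pm$.

For $u,t\ge0$ with $u+t\le3/4$, define independent sign vectors $U,V\in\{\pm1\}^{p+1}$ as follows.

- Draw independent uniform signs $F_+,F_-$ and set $U_0=U_1=F_+$. Given these, the $U_j$ with $j\in J_\pm$ are independent with mean $m^{-1/4}F_\pm$.
- Draw a uniform sign $E$. The vector $V_J$ equals $E\sigma$ with probability $t$; we then call the observation *rare*. It equals $E\mathbf 1$ with probability $u$. Otherwise it is uniform on $\{\pm1\}^J$.
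- All remaining coordinates are independent uniform signs.

An independent fair coin for each $j$ decides whether $X_j=(U_j,0)$ or $X_j=(0,V_j)$. Call the resulting law $P_t$. The law of each pair $(X_0,X_j)$ is free of $t$, and hence so is $H$.

**The target.** Each $X_j$ is uniform on four points. For the delta kernel,
$$G_{jl}=\sum_{x,y}\big(P(X_j=x,X_l=y)-1/16\big)^2.$$
Evaluating the cells gives
$$64\,G=10I+(\mathrm EUU^T)^{\circ2}+(\mathrm EVV^T)^{\circ2}\succeq10I,$$
where $\circ2$ is the entrywise square and the inequality follows from Schur's product theorem.

Put $h=m^{-1/2}\mathbf 1_{J_+}\in\mathbb R^J$ and $\Gamma=64M_{JJ}$. Then $64H_1=1$, $64M_{11}=12$ and $64H_J=64M_{J1}=h$. The matrix $\Gamma$ has diagonal entries $12$. Its other entries are $1/m+(u+t)^2$ within $J_+$ or $J_-$, and $(u-t)^2$ between them.

Features outside $\{1\}\cup J$ are independent of everything else. For $1\in S$ and $T=S\cap J$, block inversion therefore gives
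$$\beta_{1,S}=\frac{1-q_S}{12-q_S},\qquad q_S=h_T^T\Gamma_{TT}^{-1}h_T\in[0,1/10],\qquad\frac{\partial\beta_{1,S}}{\partial q_S}\le-\frac{11}{144}. \tag{8}$$

We use two families, each with $t\in[t_0,2t_0]$.

**Family I.** Take $u=0$ and $t_0=1/(4\sqrt m)$. The off-diagonal row sums of $\Gamma$ are at most $1+2mt^2\le3/2$. Since $\|h\|=1$, the eigenvalues of $64M$ lie in $[10,14.5]$. Thus $P_t\in\mathcal P(p)$.

Call $S$ *rich* if $1\in S$ and $k=|S\cap J_+|\ge m/2$. For such $S$, put $v=\Gamma_{TT}^{-1}h_T$. We have $\|v\|\le1/10$, $|T|\le3k$ and $\|\Gamma_{TT}^{-1}-I/12\|\le1/80$. Hence
$$\mathbf 1^Tv\ge\frac{k}{\sqrt m}\Big(\frac1{12}-\frac{\sqrt3}{80}\Big)\ge0.03\sqrt m .$$
Since $\partial_t\Gamma=2t(\mathbf 1\mathbf 1^T-I)$ and $m\ge24$,
$$-\partial_tq_S=2t\big((\mathbf 1^Tv)^2-\|v\|^2\big)\ge9\cdot10^{-4}\,tm\ge c/t_0 .$$

**Family II.** Let $p\ge50$, $m=\lfloor(p-1)/2\rfloor$, $u=\sqrt R/(4p)$ and $t_0=1/(4\sqrt R)\le u$. Then
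$$64\,\mathbf 1^TM\mathbf 1\le12p+2\sqrt m+2m+4m^2(u^2+t^2)\le15R,$$
so $P_t\in\mathcal P(p,R)$. The vectors $\mathbf 1$ and $\sigma$ are eigenvectors of $\Gamma$, with eigenvalues
$$\mu_+=13-\tfrac1m-(u+t)^2+2m(u^2+t^2),\qquad\mu_-=13-\tfrac1m-(u+t)^2+4mut .$$
For the full model, $q_S=(\mu_+^{-1}+\mu_-^{-1})/2$. Using $\mu_\pm\ge10$, $\mu_-\le14$, $t\le2u$ and $m\ge p/3$, we get
$$-\partial_tq_S\ge\frac{2mu}{196}-\frac{6u}{100}\ge\frac{mu}{196}\ge c/t_0 .$$

Now let $t_1=(1+\epsilon)t_0$ with $0<\epsilon\le1$. By (8),
$$\beta_{1,S}(P_{t_1})-\beta_{1,S}(P_{t_0})\ge c\,\epsilon \tag{9}$$
for every rich $S$ in Family I, and for the full model in Family II.

**Information in the full data.** Let $d_H$ be the $L^2$ distance between square-root densities. It bounds the total variation distance TV, and its square is subadditive over products.

An observation is generated from the three-way choice for $V_J$ by a mechanism free of $t$. Comparing the laws of this choice gives $d_H^2(P_{t_0},P_{t_1})\le\epsilon^2t_0$. For up to $2n$ observations, therefore,
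$$\mathrm{TV}^2\le2n\epsilon^2t_0. \tag{10}$$

**Information in the blocks.** Consider Family I with $B\le\sqrt m$, so that $Bt\le1/2$. Let $K\sim\mathrm{Bin}(B,t)$ count the rare observations in a block.

For each $j\in J$, multiply all values of $V_j$ in the block by one independent uniform sign. This leaves every kernel matrix unchanged. If $K\le1$, the resulting $B\times2m$ array is exactly uniform. So the kernel matrices have the same law given $K=1$ as given $K=0$. They can thus be generated from $K'=K\,1\{K\ge2\}$ by a mechanism free of $t$.

Let $\pi_k=P(K=k)$. For $k\ge2$ we have $t\,\partial_t\log\pi_k=(k-Bt)/(1-t)\in[0,2k]$. Hence
$$\sum_{k\ge2}\frac{(\partial_t\pi_k)^2}{\pi_k}\le\frac{8\,\mathrm EK(K-1)}{t^2}\le8B^2 .$$
By Cauchy–Schwarz and $P(K\ge2)\le1/8$, the pooled cell $\{K\le1\}$ contributes at most the same amount. The Fisher information of $K'$ is therefore at most $16B^2$.

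Integrating the derivative of the square-root density gives $d_H\le2B\epsilon t_0$ per block. For up to $2n/B$ blocks,
$$\mathrm{TV}^2\le8nB\epsilon^2t_0^2=\frac{nB\epsilon^2}{2m}. \tag{11}$$

**Choice of $\epsilon$.** By (10), we can ensure $\mathrm{TV}\le1/10$ for the full data with
$$\epsilon\ge c\min\{1,m^{1/4}/\sqrt n\}\ \text{ in Family I},\qquad\epsilon\ge c\min\{1,R^{1/4}/\sqrt n\}\ \text{ in Family II}. \tag{12}$$
For the within-block kernel matrices in Family I, we can ensure it with
$$\epsilon\ge c\min\{1,r(m)\}. \tag{13}$$
This follows from (11) if $B\le\sqrt m$ and from (12) otherwise.

**The population Lasso.** In Family I, let $\lambda\le1/(128\sqrt m)$. The KKT conditions read
$$12\gamma_j^*=64\Big(H_j-\lambda-\sum_{l\ne j}M_{jl}\gamma_l^*\Big)_+ .$$
All entries of $M$ are non-negative. So $\gamma_1^*\le1/12$, $\gamma_j^*\le1/(12\sqrt m)$ on $J_+$, and all other entries vanish. Substituting these bounds back gives
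$$12\gamma_1^*\ge1-\tfrac12-\tfrac1{12},\qquad12\sqrt m\,\gamma_j^*\ge1-\tfrac12-\tfrac1{12}-\tfrac18\quad(j\in J_+).$$
In particular,
$$\gamma_1^*>\tfrac1{50},\qquad\gamma_j^*>\tfrac1{50\sqrt m}\ \ (j\in J_+),\qquad\|(1,-\gamma^*)\|<2 . \tag{14}$$

**Gaussian kernels.** For $d\ge2$, place the four values at $(\pm\Lambda,0)$ and $(0,\pm\Lambda)$ in a coordinate plane. For $d=1$, place them at $\Lambda,2\Lambda,3\Lambda,4\Lambda$. As $\Lambda\to\infty$, the kernel on these points tends to the delta kernel. Hence $G$, $\gamma^*$ and the finitely many $\beta_S$ converge under both $P_{t_0}$ and $P_{t_1}$.

The class constraints and (14) hold with slack, so they persist for large $\Lambda$. So does (9), with a smaller $c$. Outside $\{1\}\cup J$ we still have $H_j=0$ and thus $\gamma_j^*=0$.

Bound (10) does not involve the kernel. Bound (11) remains valid for $d\ge2$, because reversing the sign of $V_j$ is a reflection that fixes $(\pm\Lambda,0)$.

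### B.3 Proof of Theorem 3

**Lower bound.** Take $m=\lfloor(p-1)/2\rfloor$. Both families lie in $\mathcal P(p,R)$. If two laws have $\mathrm{TV}\le1/10$ and their targets differ by $D$, any estimator errs by at least $D/2$ with probability at least $0.45$ under one of them. Apply this with (9), using (12) for Family II and (13) for Family I. The larger of the two bounds is at least $c\min\{1,r(p,R)\}$. Family II alone gives the version for arbitrary functions of the data.

For the testing statement in Section 3.4.3, replace $(U_0,U_1)$ by $(F_+\xi_0,F_+\xi_1)$. Here $(\xi_0,\xi_1)$ is a pair of signs, independent of everything else, with $P(\xi_i=-1)=1/4$ and $P(\xi_0=\xi_1=-1)=\rho/4$. Then $h$ becomes $h/4$ and $64H_1=\rho^2$, so
$$\beta_{1,S}=\frac{\rho^2-q_S/16}{12-q_S/16}.$$
Choosing $\rho^2=q_S(t_0)/16$ makes this zero at $t_0$. The class constraints and (9)–(13) persist, with a smaller $c$.

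**Upper bound.** We use proximal point steps (Rockafellar, 1976) on geometrically growing batches, a schedule used by Frostig et al. (2015). Write $r=r(p,R)$ and $\beta=\beta_S$.

From any $\ell\ge16$ consecutive observations we can form (5), with groups inside blocks, such that $Nb\ge c\ell$ and $b\ge c\min\{B,\ell\}$. If $\ell\ge3B$, use the complete blocks among them. Otherwise they meet at most four blocks, and we use the largest piece. Lemma 6 gives, for an absolute constant $C_0\ge1$,
$$\mathrm E\|(\tilde G-G)a\|^2\le(C_0rn/\ell)^2\,a^TGa. \tag{15}$$

Let $T$ be the largest integer with $4C_0r(3/2)^T\le1/20$. If $T<1$, then $r\ge c$ and the estimate $0$ suffices by (6).

Otherwise take disjoint consecutive batches of sizes
$$\ell_\tau=\lfloor(n/3)(2/3)^{T-\tau}\rfloor,\qquad\tau=1,\dots,T.$$
These sizes sum to at most $n$. Each is at least $16$ because $r\ge n^{-1/2}$. Moreover,
$$\rho_\tau:=C_0rn/\ell_\tau\le4C_0r(3/2)^{T-\tau}\le1/20 .$$

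Let $\tilde H_\tau,\tilde M_\tau$ be the parts of (5) computed on batch $\tau$. With $\kappa=1/8$, define
$$\beta^0=0,\qquad\beta^\tau=(\tilde M_\tau+\kappa I)^{-1}(\tilde H_\tau+\kappa\beta^{\tau-1}).$$
For $d^\tau=\beta^\tau-\beta$ and $w=(M+\kappa I)^{-1}d^{\tau-1}$, we have
$$d^\tau=\kappa w+(\tilde M_\tau+\kappa I)^{-1}\big[\kappa(M-\tilde M_\tau)w+\tilde H_\tau-\tilde M_\tau\beta\big].$$
Here $\|\kappa w\|\le\|d^{\tau-1}\|/2$, $w^TMw\le2\|d^{\tau-1}\|^2$ and $\|(\tilde M_\tau+\kappa I)^{-1}\|\le8$.

Batch $\tau$ is independent of $w$. Apply (15) to $(0,w)$ and to $(1,-\beta)$, and use (6). For $e_\tau=(\mathrm E\|d^\tau\|^2)^{1/2}$ this yields
$$e_\tau\le(\tfrac12+\sqrt2\rho_\tau)e_{\tau-1}+8\rho_\tau\le0.6\,e_{\tau-1}+8\rho_\tau .$$
Maximality of $T$ gives $(2/3)^T\le120C_0r$. Therefore
$$e_T\le\sqrt8\,(0.6)^T+32C_0r\sum_{i\ge0}0.9^i\le Cr,$$
and we take $\tilde\beta=\beta^T$. ∎

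### B.4 Proof of Theorem 4

By Appendix A and convexity, it suffices to bound $\mathrm E\|\tilde G-G\|_{(s)}$ for $N=n/B$ and $b=\lfloor B/4\rfloor$. Note that $Nb\ge n/7$ and $\|G\|\le G_{00}+\|M\|\le2$. Write $\delta=\delta(s)$. We apply Lemma 7 twice.

First, let $G'=(Nb)^{-1}\sum_{\tau,i}A(W_{\tau i})$. By (4), its independent summands satisfy the hypothesis of Lemma 7 with $\theta=\sqrt{2s}$. Hence
$$\mathrm E\|G'-G\|_{(s)}\le C(\delta+\delta^2),\qquad\mathrm E\|G'\|_{(s)}\le C(1+\delta^2).$$

Second, condition on all $W_{\tau i}$. Then $\tilde G$ has mean $G'$. It is the average of the $Nb$ independent positive semidefinite matrices $\hat A_\tau(W'_{\tau i'})$, where
$$\hat A_\tau(w)_{jl}=\langle\psi_j(w)\otimes\psi_l(w),\hat C^\tau_{jl}\rangle_{\rm HS},\qquad\hat C^\tau_{jl}=\frac1b\sum_i\psi_j(W_{\tau i})\otimes\psi_l(W_{\tau i}).$$
Let $D=\max_{\tau,j,l}\|\hat C^\tau_{jl}-C_{jl}\|_{\rm HS}\le2$. Since $|\hat A_\tau(w)_{jl}|\le\sqrt{G_{jl}}+D$, Lemma 7 applies conditionally with $\theta=\sqrt{2s}+sD$.

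Each norm in the definition of $D$ has mean at most $b^{-1/2}$. It changes by at most $2/b$ when one pair is replaced. The bounded differences inequality and a union bound give $\mathrm ED\le C\min\{1,\sqrt{L/B}\}$.

The quantity $\Delta$ of Lemma 7 thus has $\mathrm E\Delta\le C\delta^2$. By Cauchy–Schwarz,
$$\mathrm E\|\tilde G-G'\|_{(s)}\le C\Big(\sqrt{\mathrm E\|G'\|_{(s)}\,\mathrm E\Delta}+\mathrm E\Delta\Big)\le C(\delta+\delta^2).$$
The triangle inequality completes the proof. ∎

### B.5 Proof of Theorem 5

Let $\hat G$ be computed on the sample used for selection. By (3), $\delta(s)^2\le2c_0$. Theorem 4 and Markov's inequality show that the event
$$\Omega=\big\{\|\hat G-G\|_{(4s)}\le\varepsilon\big\},\qquad\varepsilon=C\delta(s)/\alpha,$$
has probability at least $1-\alpha$ under every $P\in\mathcal P(p)$. Choose $c_0$ so small that $\varepsilon\le1/3200$ and $r(s)\le1$.

**(iii)** This is Lemma 8(b) on $\Omega$.

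**(ii)** Given $\hat S=S$, the inference sample is still i.i.d., and the law of $(Y,X_S)$ lies in $\mathcal P(|S|,|S|)$. Centre the intervals at the estimator of Theorem 3(i), with half-width $Cr(|S|)/\sqrt\alpha$. Markov's inequality gives simultaneous conditional coverage. On $\Omega$, Lemma 8(a) gives $r(|\hat S|)\le\sqrt2\,r(s)$.

**(i)** Put $m=\lfloor s/128^2\rfloor$ and take $s_0=24\cdot128^2$. Then $m\ge24$, $2m+1\le s\le p$ and $\lambda\le1/(128\sqrt m)$. Take $P_{t_0},P_{t_1}$ from Family I, with $\epsilon$ as in (13).

Under $P_{t_0}$ and on $\Omega$, Lemma 8(c) and (14) give $\|\hat\gamma-\gamma^*\|\le1/100$. By (14) again, $\hat\gamma_1>0$, and at most $m/4$ entries of $\hat\gamma$ in $J_+$ vanish. Thus $\hat S$ is rich with $P_{t_0}$-probability at least $0.9$.

For $i=0,1$, let
$$\mathcal F_i=\{1\in\hat S,\ \beta_{1,\hat S}(P_{t_i})\notin I_1\}.$$
Both events are determined by the within-block kernel matrices of at most $2n$ observations and by the procedure's randomisation. Validity gives $P_{t_0}(\mathcal F_0)\le0.1$. Validity and $\mathrm{TV}\le0.1$ give $P_{t_0}(\mathcal F_1)\le0.2$.

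With $P_{t_0}$-probability at least $0.6$, therefore, $\hat S$ is rich and $I_1$ contains both targets. By (9) and (13), its length is then at least $c\,r(m)$, which is of order $r(s)$.

For arbitrary functions of the data, or for the Gaussian kernel on $\mathbb R$, use (12) in place of (13). The same argument gives length at least $c\,s^{1/4}/\sqrt n$. ∎
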